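# Gene Selection Without an Oracle for Sparse Multigroup Microarray Data

Claude

*Autonomous unpublished manuscript*

In a multigroup microarray experiment, each gene is compared between several groups and one baseline. Ishwaran and Rao showed, for normal errors, that their Zcut rule makes fewer expected misclassifications than the *Z*-test if an oracle who knows the true effects chooses its hypervariances. We obtain dominance without an oracle. Suppose that there are at least three groups and that the fraction of zero effects exceeds one-half by a fixed margin. Then a single adjustment of the *Z*-test *p* values lowers total risk by a positive multiple of the number of genes, for every such configuration and all cutoffs in a fixed compact range. This holds for normal errors whose common variance is known or estimated with enough degrees of freedom, and for errors with bounded fourth moments when the groups are large. With high probability it also holds for data-driven cutoffs in that range. For normal errors with known variance, we characterize the best rate of gain, show that one-half cannot be lowered, and determine when the *Z*-test can be dominated gene by gene. With $g\ge3$ equal groups and at least $r\ge1$ zero effects per gene, this is possible exactly when $r>(g-2)/4$. The general rules are obtained by existence arguments, and their constants are not explicit.

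KEY WORDS: Admissibility; Compound decision; Misclassification risk; Shared baseline; Sparsity; Zcut.

## 1. INTRODUCTION

Studies of disease progression often measure thousands of genes at several clinical stages and compare each stage with the same reference tissue. The analyst must decide which gene-stage differences are real. A natural measure of performance is the expected number of wrong decisions, counting both false detections and missed effects. The usual benchmark selects a difference when its *Z*-statistic exceeds a cutoff in absolute value.

Ishwaran and Rao (2005, thm. 2) compared this benchmark with Zcut, which multiplies each *Z*-statistic by a shrinkage factor from a spike and slab model. For normal errors and any gene with at least one zero effect, they found hypervariances that give Zcut strictly smaller risk over a compact range of cutoffs. Their inequality (11) is the corresponding statement for total risk. We call these results the *oracle theorem*, because the hypervariances are chosen from the true effects.

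As those authors point out, the theorem needs both the oracle and normality. We ask when its conclusion can be reached by a rule computed from the data alone.

### 1.1 Earlier Work

Most later work on misclassification risk lets the fraction of nonzero effects tend to zero. For independent statistics, Bogdan, Chakrabarti, Frommlet, and Ghosh (2011) and Neuvial and Roquain (2012) showed that the procedure of Benjamini and Hochberg (1995), suitably tuned, approaches the Bayes risk of a two-group model. Butucea, Ndaoud, Stepanova, and Tsybakov (2018) and Abraham, Castillo, and Roquain (2024) found sharp minimax risks for separated signals. Paul, Ghosh, and Chakrabarti (2025) attained the sharp asymptotic risk with continuous shrinkage priors.

Dependence is known to be useful. Jin, Zhang, and Zhang (2014) obtained optimal error exponents for correlated designs, and Heller and Rosset (2021) derived optimal rules for specified dependent mixture models. Ghosh and Chakrabarti (2026b) proved asymptotic Bayes optimality under one-factor dependence. These guarantees concern a worst-case risk or an average under a model for the effects. The oracle theorem makes a different comparison, between two risks at each configuration.

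Admissibility theory is closer to our question. Cohen and Sackrowitz (2005) proved that one-sided *Z*-tests are admissible for the summed loss under positive equicorrelation, although they are not Bayes. For two-sided problems, several stepwise procedures are inadmissible (Cohen and Sackrowitz 2008), whereas residual-based procedures are admissible test by test (Cohen, Sackrowitz, and Xu 2009; Ghosh and Chakrabarti 2026a). We know of no published result giving a gain over the *Z*-test that is proportional to the number of genes and uniform over sparse configurations, or the critical number of zero effects for a single gene.

### 1.2 Contributions and Outline of the Article

Section 2 describes the model, Section 3 treats total risk, and Section 4 treats a single gene. Section 5 is a discussion, and the proofs are in the Appendix. The findings are as follows.

1. With at least three groups and a fixed majority of zero effects, the oracle can be removed from the total risk inequality, for cutoffs in a fixed compact range. The gain is at least $cM$ for $M$ genes, with no condition on the sizes of the nonzero effects. Normality is unnecessary when the groups are large (Thm. 1).

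2. Under the same conditions, the same adjustment improves with high probability on any procedure that thresholds the *Z*-statistics at data-driven cutoffs in that range (Corollary 1).

3. For normal errors with known variance, the best guaranteed gain is $M\Delta+o(M)$, where $\Delta$ has a variational formula. With at least three groups, $\Delta>0$ exactly when the guaranteed fraction of zeros exceeds one-half. At large cutoffs there is no linear gain with two groups, or with shrinkage alone (Thm. 2).

4. For normal errors with known variance, we give a necessary and sufficient condition for dominating the *Z*-test on a gene with at least $r\ge1$ zero effects. When it holds, one statistic works at every positive cutoff (Thm. 3 and Corollary 2).

## 2. THE MULTIGROUP MODEL

### 2.1 Test Statistics

There are $g$ groups of sizes $n_1,\ldots,n_g$, and group $g$ is the baseline. Put $d=g-1$ and $n=\sum_k n_k$. If sample $i$ has group label $\mathscr G_i$, its expression value for gene $j$ is

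$$Y_{i,j}=\theta_j+\sum_{k=1}^{d}\beta_{k,j}\mathbb I\{\mathscr G_i=k\}+\varepsilon_{i,j},\qquad j=1,\ldots,M.$$

The errors are independent, with mean 0 and variance $\sigma_0^2$. Define

$$Z_{k,j}=\frac{\overline Y_{k,j}-\overline Y_{g,j}}{\sigma_0\sqrt{1/n_k+1/n_g}},\qquad \mu_{k,j}=\mathbb E(Z_{k,j}).$$

Thus $\mu_{k,j}=0$ exactly when $\beta_{k,j}=0$. The vector $Z_j=(Z_{1,j},\ldots,Z_{d,j})^t$ has mean $\mu_j$ and a positive definite covariance matrix $\Omega$, with unit diagonal and

$$\Omega_{kl}=\left\{\frac{n_kn_l}{(n_k+n_g)(n_l+n_g)}\right\}^{1/2}\in(0,1),\qquad k\ne l.$$

When $n>g$, let $\widehat\sigma^2$ be the pooled variance estimator, with $\nu=(n-g)M$ degrees of freedom. Put $S=\widehat\sigma/\sigma_0$ and $\widehat Z_j=Z_j/S$. When $\sigma_0$ is known, set $S=1$. The *Z*-test with cutoffs $\mathbf C=(C_1,\ldots,C_d)$ selects the pair $(k,j)$ if $|\widehat Z_{k,j}|\ge C_k$.

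### 2.2 Risk

The risk for a gene is its expected number of misclassifications, and total risk is the sum over genes. The *gain* of a rule is the risk of the *Z*-test minus the risk of that rule.

Let $N=N(\mu)=\{k:\mu_k=0\}$. Put $s_k(N)=-1$ for $k\in N$ and $s_k(N)=1$ otherwise. If a rule selects group $k$ with probability $\psi_k$ and the *Z*-test decision is $\varphi_k$, then the gain for one gene is

$$\sum_{k=1}^d s_k(N)\,\mathbb E_\mu(\psi_k-\varphi_k).\tag{1}$$

### 2.3 Residuals

We use the inner product $\langle x,y\rangle=x^t\Omega^{-1}y$ and its norm $\|\cdot\|$. Let $v_k$ be column $k$ of $\Omega$, so that $\langle x,v_k\rangle=x_k$ and $\|v_k\|=1$. Write $H_N=\{x:x_k=0\text{ for }k\in N\}$ and $H_k=H_{\{k\}}$. The orthogonal projection onto $H_k$ is

$$P_kx=x-x_kv_k.$$

The vector $P_kZ_j$ contains the residuals from regressing the gene's other statistics on $Z_{k,j}$. Under normality it is independent of $Z_{k,j}$.

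## 3. TOTAL RISK PERFORMANCE WITHOUT AN ORACLE

### 3.1 Adjusted *p* Values

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\alpha(C)=2\{1-\Phi(C)\}$. We adjust the usual *p* value by a function of the residuals:

$$p_k(z)=\alpha(|z_k|),\qquad p_k^*(z)=p_k(z)-w_k(P_kz).$$

*The Adjusted Rule.* Select the pair $(k,j)$ if $p_k^*(\widehat Z_j)\le\alpha(C_k)$.

Letting an auxiliary statistic change a testing threshold is a familiar idea; see, for example, Cai, Sun, and Wang (2019). Fithian and Lei (2022) condition on these same residuals to control the false discovery rate. Our result is that one fixed choice of $w_1,\ldots,w_d$ works for all sufficiently sparse configurations.

**Theorem 1.** Let $g\ge3$, $0<C_-<C_+<\infty$, and $0<\eta\le1/2$. There are bounded continuous functions $w_1,\ldots,w_d$ and a constant $c>0$, depending only on $\Omega$, $C_\pm$, and $\eta$, with the following property. If at least $(1/2+\eta)dM$ of the $\beta_{k,j}$ are zero, then for every $\mathbf C\in[C_-,C_+]^d$,

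$$\text{total risk of the adjusted rule}\ \le\ \text{total risk of the }Z\text{-test}-cM\tag{2}$$

in each of these cases:

(a) The errors are normal and $\sigma_0$ is known. Here $M$ is arbitrary.

(b) The errors are normal, $\widehat\sigma$ is used, and $\nu\ge\nu_0(\Omega,C_\pm,\eta)$.

(c) The errors satisfy $\mathbb E(\varepsilon_{i,j}^4)\le A_0\sigma_0^4$, $\widehat\sigma$ is used, the proportions $n_k/n$ have positive limits, and $n\ge n_0$. Here the rule is built from the limit of $\Omega$. Given $A_0$, the number $n_0$ does not depend on $M$, the effects, or the error distributions.

*Remark 1.* The proof rests on one consequence of the shared baseline. Take $\mu\ne0$, and let $k$ index its smallest nonzero coordinate in absolute value. Because $0<\Omega_{kl}<1$, the vector $P_k\mu$ has exactly one zero coordinate. A prior under which no small adjustment helps must balance its mass at $\mu$ by a larger weighted mass at $P_k\mu$. The vectors with exactly one zero would then outweigh all nonzero vectors, which is impossible.

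### 3.2 Data-Driven Cutoffs

Because the adjustment does not depend on the cutoffs, they can be chosen after seeing the data.

**Corollary 1.** Under the conditions of Theorem 1, there is a constant $K_0$, independent of $M$ and the effects, such that the following holds with probability at least $1-K_0/M$. Simultaneously for all $\mathbf C\in[C_-,C_+]^d$, the adjusted rule makes at least $cM$ fewer misclassifications than the *Z*-test.

Consider any procedure that selects $(k,j)$ when $|\widehat Z_{k,j}|\ge\widehat C_k$. Use the adjusted rule with the same cutoffs if they all lie in $[C_-,C_+]$, and otherwise leave the procedure unchanged. By the corollary, total risk falls by at least

$$cM\,\mathbb P\{\widehat{\mathbf C}\in[C_-,C_+]^d\}-(c+d)K_0.$$

The Benjamini–Hochberg procedure has this form, as does any empirical Bayes procedure that ranks genes within groups by $|\widehat Z_{k,j}|$. So does the fully Bayesian Zcut rule in the setting of Ishwaran and Rao (2005, thm. 3). Its conditional shrinkage factor increases with $|\widehat Z_{k,j}|$, and it is averaged over a posterior for the complexity parameter that is common to all genes. The corollary even covers the cutoffs in the range that are best in hindsight.

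### 3.3 The Best Possible Gain

Fix a common cutoff $C>0$ and a fraction $0\le f<1$. Define

$$D_M(f)=\sup_{\psi}\ \inf\{\text{total gain of }\psi:\text{ at least }fdM\text{ effects are zero}\}.$$

The supremum covers all rules, including randomized rules and rules that pool information across genes. For a prior $\pi$ on one gene's mean vector, let $\mathscr R(\pi)$ be the average risk of the *Z*-test minus the Bayes risk. Put

$$\Delta(f)=\inf\{\mathscr R(\pi):\mathbb E_\pi|N(\mu)|\ge fd\}.$$

**Theorem 2.** Suppose that $g\ge2$, the errors are normal, and $\sigma_0$ is known.

(a) One possibly randomized rule, applied separately to each gene, guarantees a total gain of at least $M\Delta(f)$ for every $M$. Moreover, $D_M(f)/M\to\Delta(f)$.

(b) If $g\ge3$, then $\Delta(f)>0$ if and only if $f>1/2$.

(c) Suppose that $e^{C^2/4}\ge2^{d/2}f/(1-f)$. If $g=2$, then $\Delta(f)=0$. For any $g$, rules that select only pairs selected by the *Z*-test can guarantee a gain of at most $o(M)$.

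Part (a) applies the compound decision viewpoint of Robbins (1951). Part (b) shows that the fraction one-half in Theorem 1 is sharp. By part (c), that theorem fails with two groups. It also fails for Zcut with any data-driven hypervariances, since shrinkage can only withdraw selections. A successful rule must sometimes strengthen the evidence for a gene.

## 4. RISK PERFORMANCE FOR A SINGLE GENE

The oracle theorem also compares risks gene by gene, assuming that the gene has at least one zero effect. More generally, let $g\ge3$ and

$$U_r=\{\mu\in\mathbb R^d:|N(\mu)|\ge r\},\qquad 1\le r\le d-1.$$

The omitted case $r=d$ is trivial, because selecting nothing then has zero risk.

### 4.1 A Necessary and Sufficient Condition

An *$r$-certificate* is a family of positive semidefinite $d\times d$ matrices $\Sigma_N$, indexed by the sets $N$ with $|N|\ge r$, such that the rows of $\Sigma_N$ indexed by $N$ vanish and

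$$\sum_N s_k(N)\Sigma_N=v_kv_k^t,\qquad k=1,\ldots,d.\tag{3}$$

Its existence is a semidefinite feasibility problem involving only $\Omega$ and $r$.

**Theorem 3.** Assume normal errors and a common cutoff $C$.

(a) Suppose that $\sigma_0$ is known and no $r$-certificate exists. There is a statistic $Z^*=Z^*(Z_j)$, whose form depends only on $\Omega$ and $r$, such that for every $C>0$ the rule $|Z_k^*|\ge C$ has strictly smaller risk than the *Z*-test at every nonzero $\mu_j\in U_r$. At $\mu_j=0$ its risk is smaller if $2r\ge d$ and equal otherwise.

(b) Suppose that $\sigma_0$ is known and an $r$-certificate exists. For every $C>0$, any rule whose risk is no larger than that of the *Z*-test throughout $U_r$ equals the *Z*-test almost surely.

(c) Suppose that $\widehat\sigma$ is used and no $r$-certificate exists. There is $\kappa=\kappa(\Omega,r)>0$ such that, whenever $C^2\le\kappa\nu$, a possibly randomized rule based on $\widehat Z_j$ satisfies the risk comparisons in (a).

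### 4.2 The Critical Number of Zero Effects

Let $\lambda$ be the largest eigenvalue of $\Omega$.

**Corollary 2.** For any group sizes, no $r$-certificate exists if $2r>d-\lambda$. If $n_1=\cdots=n_d$, the converse also holds. In that case, for normal errors with known variance, the *Z*-test can be dominated on $U_r$ if and only if

$$r>\frac{(g-2)\,n_g}{2(n_1+n_g)}.$$

Since $\lambda>1$, one zero effect suffices in every design with three or four groups. This is exactly the sparsity assumption of the oracle theorem, and it covers the colon cancer design of Ishwaran and Rao (2005). With $g$ equal groups the condition is $r>(g-2)/4$. One zero effect then suffices up to five groups, and from six groups onward it does not.

### 4.3 An Explicit Rule for Three Groups

When $g=3$, the errors are normal, and $\sigma_0$ is known, there is a closed-form rule. Let $\rho=\Omega_{12}$ and $\{k,l\}=\{1,2\}$, and put $m=\rho(Z_l-\rho Z_k)/(1-\rho^2)$. Select group $k$ when

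$$|Z_k-m|\ge b(m),\qquad\text{where }\ \Phi(m+b(m))-\Phi(m-b(m))=1-\alpha(C).$$

Conditional critical values of this kind were used by Moreira (2003) for instrumental variables.

Because $m$ is independent of $Z_k$, the test has size $\alpha(C)$ whenever $\mu_k=0$. Now suppose that $\mu_l=0\ne\mu_k$. Then $\langle\mu,Z\rangle=\mu_k(Z_k-m)$, so any test $\psi$ that is even in $Z$ has power

$$e^{-\|\mu\|^2/2}\,\mathbb E_0[\psi\cosh\{\mu_k(Z_k-m)\}].$$

By the Neyman–Pearson lemma given $m$, our test uniquely maximizes this among tests of conditional size $\alpha(C)$. The *Z*-test is a different even test of that conditional size. Hence our rule has strictly smaller risk at every nonzero point of $U_1$.

## 5. DISCUSSION

The correlation created by a shared baseline is what makes a uniform gain possible. With two groups, the *Z*-test at a large cutoff is Bayes for a sparse prior. With three or more groups and a fixed cutoff, it stays a positive distance from the Bayes risk under all priors with a fixed majority of zeros, and one adjustment exploits this under all of them.

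Our sparsity conditions are in general stronger than those of the oracle theorem. Theorems 2 and 3 show that they are necessary for our conclusions in the normal model with known variance.

Several limitations remain. Apart from Section 4.3, the rules come from a separation argument. We give no numerical values for $c$, $\nu_0$, $n_0$, or $\kappa$, and the guaranteed gain may be small. Theorem 1 does not cover cutoffs that diverge with $M$, and it makes no comparison with procedures that already model the dependence. The converse in Theorem 3(b) is proved only for known variance.

## APPENDIX: PROOFS

We use the following consequence of the Hahn–Banach and Riesz theorems. It is obtained by separating $h+V$ from the open cone of strictly positive functions.

**Separation principle.** Let $X$ be a compact metric space, $V$ a linear space of continuous functions on $X$, and $h$ a continuous function. If no member of $h+V$ is strictly positive, then some probability measure $\pi$ annihilates $V$ and satisfies $\int h\,d\pi\le0$.

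Arguments of this type in admissibility theory go back to Stein (1955).

Unless stated otherwise, $Z\sim\mathrm N(\mu,\Omega)$. Its likelihood ratio with respect to $\mu=0$ is $\exp(\langle\mu,Z\rangle-\|\mu\|^2/2)$. In the impossibility proofs we fix each gene's overall mean $\theta_j+\sum_kn_k\beta_{k,j}/n$. The $Z_j$ are then sufficient, so we need only consider randomized rules based on them.

### Proof of Theorem 1

Let $\mathscr U$ be the linear space of tuples $u=(u_1,\ldots,u_d)$ of the form

$$u_k(y)=\sum_{K\ni k,\ |K|\ge2}u_{k,K}(y_K),\qquad y\in H_k,$$

where $u_{k,K}$ is continuous with compact support on $\{y\in\mathbb R^K:y_k=0\}$. Put $\omega(t,C)=e^{-t^2/2}\cosh(Ct)$ and

$$\Lambda_u(\mu,N,\mathbf C)=\sum_ks_k(N)\,\omega(\mu_k,C_k)\,\mathbb E_\mu u_k(P_kZ).$$

**Lemma A.1.** For every $\delta>0$, some $u\in\mathscr U$ satisfies $\Lambda_u>2|N|-d-\delta$ for all $N$, all $\mu\in H_N$, and all $\mathbf C\in[C_-,C_+]^d$.

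*Proof.* Let $X$ be the compact space of triples $(\mu,N,\mathbf C)$, where now $\mu\in[-\infty,\infty]^d$ and $\mu_k=0$ for $k\in N$. The term of $\Lambda_u$ arising from $u_{k,K}$ depends on $\mu$ only through $\mu_K$. It tends to zero, uniformly in $\mathbf C$, as $\mu_K$ leaves every bounded set. Thus $\Lambda_u$ extends continuously to $X$.

Suppose that the lemma fails. Since $\sum_ks_k=d-2|N|$, separation gives a probability measure $\pi$ with

$$\int\Lambda_u\,d\pi=0\quad(u\in\mathscr U),\qquad\int\sum_ks_k\,d\pi\le-\delta.\tag{A.1}$$

Let $X_K$ be the part of $X$ on which the finite coordinates of $\mu$ are exactly those in $K$. We prove by downward induction on $|K|\ge2$ that

$$\pi(X_K\cap\{\mu_K\ne0\})=0,\qquad\int_{X_K}s_k\,d\pi=0\quad(k\in K).\tag{A.2}$$

Take $u$ with the single component $u_{k,K}$. Then $\Lambda_u$ vanishes on $X_{K'}$ unless $K'\supseteq K$. If $K'\supsetneq K$, the induction hypothesis shows that $\Lambda_u$ is almost everywhere a constant multiple of $s_k$ on $X_{K'}$, and that its integral there is zero. Hence $\int_{X_K}\Lambda_u\,d\pi=0$.

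For the rest of this step, work in $\mathbb R^K$ with the norm and projections defined by the submatrix $\Omega_{KK}$, and write $\mu$ for $\mu_K$. Let $\tau_k$ be the image under $P_k$ of the finite signed measure $s_k\omega(\mu_k,C_k)\,\pi|_{X_K}$. Since $u_{k,K}$ is arbitrary, the convolution of $\tau_k$ with a normal distribution is zero. Taking Fourier transforms gives $\tau_k=0$.

Let $B_k$ be the set of vectors whose only zero coordinate is $k$, and put $\pi'=e^{-\|\mu\|^2/2}\pi|_{X_K}$. Integrate $e^{-\|y\|^2/2}\mathbb I\{y\in B_k\}$ against $\tau_k$. Using $\|\mu\|^2=\mu_k^2+\|P_k\mu\|^2$, we obtain

$$\pi'\{\mu\in B_k,\ k\in N\}=\int_{\{P_k\mu\in B_k,\ k\notin N\}}\cosh(C_k\mu_k)\,d\pi'.\tag{A.3}$$

Partition $\{\mu\ne0\}$ into sets $E_k$ according to the index of the smallest nonzero $|\mu_k|$, breaking ties by the least index. For $\mu\in E_k$ and $l\ne k$, either $\mu_l=0$ or $|\mu_l|\ge|\mu_k|$. In both cases $\mu_l-\Omega_{lk}\mu_k\ne0$. Thus $P_k\mu\in B_k$ and $k\notin N$.

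The $B_k$ are disjoint and, because $|K|\ge2$, do not contain 0. Summing (A.3) therefore gives

$$\pi'\{\mu\ne0\}\ge\sum_{k\in K}\int_{E_k}\cosh(C_k\mu_k)\,d\pi'.$$

The integrands exceed 1, so $\pi'\{\mu\ne0\}=0$. It follows that $\int_{X_K}s_k\,d\pi=\tau_k(\{0\})=0$, which proves (A.2).

An infinite coordinate always has $s_k=1$. Hence (A.2) gives $\int_{X_K}\sum_ks_k\,d\pi\ge0$ when $|K|\ge2$. When $|K|\le1$, we have $\sum_ks_k\ge d-2\ge0$ on $X_K$. This contradicts (A.1). ∎

*Case (a).* Take $u$ from the lemma with $\delta=d\eta/2$, and set $w_k=\epsilon u_k$. Let $I=[\alpha(C_+),\alpha(C_-)]$, and let $I'\subset(0,1)$ be a compact interval containing $I$ in its interior.

Write $Q_t(a)$ for the power of the level-$a$ two-sided test when $Z_k\sim\mathrm N(t,1)$. Then

$$Q_t'(\alpha(C))=\frac{\phi(C-t)+\phi(C+t)}{2\phi(C)}=\omega(t,C).$$

Both $Q_t'$ and $Q_t''$ are bounded on compact subsets of $(0,1)$, uniformly in $t$. Independence of $Z_k$ and $P_kZ$ gives, for small $\epsilon$ and $a$ in a neighborhood of $I'$,

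$$\mathbb P_\mu\{p_k^*(Z)\le a\}=\mathbb E_\mu Q_{\mu_k}\big(a+\epsilon u_k(P_kZ)\big).\tag{A.4}$$

By Taylor's theorem, the gain (1) equals $\epsilon\Lambda_u+O(\epsilon^2)$, uniformly in $\mu$ and $\mathbf C$. Fix $\epsilon>0$ small enough that

$$\text{gain at }\mu\ \ge\ \epsilon\{2|N(\mu)|-d-d\eta\}.\tag{A.5}$$

The sum over genes is at least $\epsilon d\eta M$. Put $c=\epsilon d\eta/3$, so that the total gain is at least $3cM$.

*Cases (b) and (c).* Let $q$ be any of the $2d$ functions $p_k,p_k^*$, and let $F_{q,\mu}$ be the distribution function of $q(Z)$. By (A.4), these functions have a common Lipschitz constant $L_0$ on a neighborhood of $I'$. Each $q$ is uniformly continuous. Also, because the $u_{k,K}$ have compact support,

$$\sup_z|q(z/s)-q(z)|\to0\qquad\text{as }s\to1.\tag{A.6}$$

The residual sum of squares is a quadratic form in the errors, given by a projection of rank $\nu$. Hence $\mathbb E(S^2)=1$ and $\operatorname{var}(S^2)\le(A_0+2)/\nu$, with $A_0=3$ in case (b).

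Along any sequence with $\nu\to\infty$ in (b), or $n\to\infty$ in (c), the pair $(Z_j-\mu_j,S)$ converges in law to $(\xi,1)$, where $\xi\sim\mathrm N(0,\Omega)$. In (c) this follows from Lyapunov's theorem for any choice of genes, values of $M$, and error laws satisfying the moment bound. Realize this convergence almost surely. Uniform continuity and (A.6) then show that $q(\widehat Z_j)$ and $q(Z_j)$ differ from $q(\mu_j+\xi)$ by amounts tending to zero, uniformly in $\mu_j$.

Put $\zeta=c/(6d)$. By the Lipschitz bound, we can choose $\nu_0$ or $n_0$ so that, for every $q$ and $j$,

$$\text{the distribution functions of }q(\widehat Z_j)\text{ and }q(Z_j)\text{ are within }\zeta\text{ of }F_{q,\mu_j}\text{ on }I'.\tag{A.7}$$

The total gain is then at least $3cM-2d\zeta M\ge cM$. ∎

### Proof of Corollary 1

Choose $t>0$ so that $2L_0t\le\zeta$ and $I'$ contains the $2t$-neighborhood of $I$. Take a finite grid of mesh at most $t$ in $I'$.

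For each $k$, split the genes into two classes $J$ according to whether $\mu_{k,j}=0$. The difference in misclassifications is a signed sum of the $4d$ counts

$$\sum_{j\in J}\mathbb I\{q(\widehat Z_j)\le\alpha(C_k)\},\qquad q\in\{p_k,p_k^*\}.$$

The $Z_j$ are independent. By Hoeffding's inequality, all the analogous counts for $q(Z_j)$ at grid points are within $\zeta M$ of their means, except with probability $O(e^{-2\zeta^2M})$. By (A.6), Chebyshev's inequality, and $\nu\ge M$, we also have $\sup_z|q(z/S)-q(z)|\le t$ for all $q$, except with probability $O(1/M)$.

On these events, each count at level $\alpha(C_k)$ lies between two counts for $q(Z_j)$ at grid points within $2t$ of that level. By (A.7), which is trivial in case (a), it is within $3\zeta M$ of $\sum_{j\in J}F_{q,\mu_j}(\alpha(C_k))$. The realized gain is therefore at least $3cM-12d\zeta M=cM$ for all $\mathbf C$. ∎

### Proof of Theorem 2

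(a) The randomized rules for one gene form a convex, weak-star compact subset of $L^\infty(\mathbb R^d)^d$. The average of (1) under $\pi$ is affine and weak-star continuous in the rule. It is also affine in $\pi$ and continuous in total variation.

By the minimax theorem of Sion (1958), the maximum over rules and the infimum over priors can be interchanged. So one rule has average gain at least $\Delta(f)$ under every prior with $\mathbb E_\pi|N|\ge fd$. Taking $\pi$ to be the empirical distribution of $\mu_1,\ldots,\mu_M$ gives the lower bound.

For the upper bound, take any such $\pi$ and put $\pi_t=(1-t)\pi+t\delta_0$ for $0<t<1$. Then $\mathbb E_{\pi_t}|N|>fd$ and $\mathscr R(\pi_t)\le\mathscr R(\pi)+td$. Draw the $\mu_j$ independently from $\pi_t$. Every rule has average total gain at most $M\mathscr R(\pi_t)$. The probability of fewer than $fdM$ zeros tends to 0, and gains lie in $[-dM,dM]$. Hence

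$$\limsup_{M\to\infty}D_M(f)/M\le\mathscr R(\pi)+td.$$

Let $t\to0$ and take the infimum over $\pi$.

(b) If $f>1/2$, integrate (A.5) with $\eta=f-1/2$ to get $\Delta(f)\ge\epsilon d\eta>0$. If $f\le1/2$, put equal prior mass at 0 and $(t,\ldots,t)$. As $t\to0$, the two sampling distributions merge in total variation, so the largest average gain tends to 0.

(c) Let the prior put mass $p$ at 0 and the rest on $\mathrm N(0,\Omega)$, where $p/(1-p)=2^{-d/2}e^{C^2/4}$. Then $p\ge f$, and the posterior odds that $\mu_k\ne0$ are $\exp\{(\|z\|^2-C^2)/4\}$. For $d=1$ this makes the *Z*-test Bayes, so $\Delta(f)=0$.

For any $d$, we have $\|z\|\ge|z_k|$. The odds are therefore at least 1 wherever the *Z*-test selects, and withdrawing selections cannot give a positive average gain. The upper bound argument in (a), restricted to such rules, completes the proof. ∎

### Proof of Theorem 3

For functions $L=(L_1,\ldots,L_d)$, write $G_L(\mu,N)=\sum_ks_k(N)L_k(\mu)$.

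**Lemma A.2.** If no $r$-certificate exists, there are finite sums $L_k(\mu)=\sum_ia_{k,i}\cosh\langle\mu,z_{k,i}\rangle$ such that:

1. coordinate $k$ of $z_{k,i}$ lies in $(0,1)$ when $a_{k,i}>0$ and exceeds 1 when $a_{k,i}<0$;
2. $L_k(0)=0$;
3. $G_L(\mu,N)>0$ whenever $|N|\ge r$ and $0\ne\mu\in H_N$.

*Proof.* We first find sums whose points have coordinate $k$ equal to 1, and then move the points.

*Step 1: Control at infinity.* No $v_k$ belongs to the closed cone $U_1$. So there is $\gamma\in(0,1]$ such that $\|P_k\mu\|\ge\gamma\|\mu\|$ and $\|\mu\|_\infty\ge\gamma\|\mu\|$ on $U_1$. Here $\|\mu\|_\infty=\max_k|\mu_k|\le\|\mu\|$.

Let $y_{k,1},\ldots,y_{k,d-1}$ be an orthogonal basis of $H_k$ with each vector of norm $\gamma$. Put $\delta=\gamma^2/(4\sqrt d)<1/5$. On $U_1$,

$$4\delta\|\mu\|\le\max_i|\langle\mu,y_{k,i}\rangle|\le\|\mu\|_\infty.\tag{A.8}$$

Define

$$F_k(\mu)=\cosh(\mu_k)\sum_i\{\cosh\langle\mu,y_{k,i}\rangle-1\},\qquad W=\sum_kF_k.$$

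On $U_1$, the function $W$ is at least a positive multiple of $\|\mu\|^2$. For $\|\mu\|\ge1$ it is also at least a positive multiple of $\exp(\|\mu\|_\infty+4\delta\|\mu\|)$. Since $F_k\le de^{\|\mu\|_\infty}$ when $\mu_k=0$, we have $G_F/W\to1$ as $\|\mu\|\to\infty$.

Let $\mathscr V$ consist of the tuples $L$ in which $L_k$ is a finite linear combination of

$$\cosh\langle\mu,v_k+y\rangle-\cosh\langle\mu,v_k\rangle,\qquad y\in H_k,\ \|y\|\le\delta.\tag{A.9}$$

For these tuples, $G_L/W\to0$ at infinity.

Write $\mu=tx$ with $\|x\|=1$. Let $X$ be the compact space of triples $(t,x,N)$ with $t\in[0,\infty]$, $x\in H_N$, and $|N|\ge r$. All the preceding ratios extend continuously to $X$. At $t=0$ they are ratios of quadratic forms, with denominator $W_0(x)=\lim_{t\to0}W(tx)/t^2>0$.

We claim that $G_{F+L}/W>0$ on $X$ for some $L\in\mathscr V$. Otherwise, separation gives a probability measure $\pi$ with

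$$\int(G_L/W)\,d\pi=0\quad(L\in\mathscr V),\qquad\int(G_F/W)\,d\pi\le0.\tag{A.10}$$

The functions are even, so we may take $\pi$ invariant under $x\mapsto-x$. Let $\pi_0$ and $\pi_1$ be its restrictions to $t=0$ and $0<t<\infty$.

*Step 2: The measure $\pi_1$ vanishes.* Apply (A.10) to (A.9), and take the Laplacian in $y\in H_k$. We may differentiate under the integral because the first two $y$-derivatives of the integrand are uniformly bounded. The contribution of $\pi_0$ is quadratic in $y$, and that of $t=\infty$ is zero. Using the symmetry of $\pi_1$, we find that

$$\int s_ke^{\mu_k}e^{\langle P_k\mu,y\rangle}\frac{\|P_k\mu\|^2}{W(\mu)}\,d\pi_1$$

is constant for $\|y\|<\delta$.

This is the Laplace transform of a finite signed measure on $H_k$, and it converges absolutely near 0. By uniqueness, that measure is concentrated at 0. But $P_k\mu\ne0$ on $U_1\setminus\{0\}$, so the measure vanishes. Reflecting $\mu$ gives the same conclusion with $e^{-\mu_k}$. Thus, for every Borel set $B\subset H_k$,

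$$\int_{\{P_k\mu\in B\}}s_ke^{\pm\mu_k}\frac{\|P_k\mu\|^2}{W}\,d\pi_1=0,\qquad\int_{\{P_k\mu\in B\}}\sinh(\mu_k)\frac{\|P_k\mu\|^2}{W}\,d\pi_1=0.\tag{A.11}$$

The second identity follows by subtraction, because $\mu_k=0$ whenever $s_k=-1$.

Suppose that $\pi_1\ne0$. By symmetry it charges vectors with a positive coordinate. Let $p\ge1$ be the least positive integer such that it charges vectors with exactly $p$ positive coordinates. For some $k$, it charges the set $E$ of such vectors whose smallest positive coordinate is $\mu_k$.

For $\mu\in E$ and $l\ne k$, the number $\mu_l-\Omega_{lk}\mu_k$ is positive if $\mu_l>0$ and negative otherwise. So $P_k\mu$ has exactly $p-1$ positive coordinates.

If $p\ge2$, let $B$ be the set of vectors in $H_k$ with exactly $p-1$ positive coordinates. The set $E$ contributes positively to the first integral in (A.11). Hence $\pi_1$ must charge $\{P_k\mu\in B,\ k\in N\}$. There $\mu=P_k\mu$, which contradicts the choice of $p$.

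If $p=1$, let $B=\{y\in H_k:y_l<0\text{ for all }l\ne k\}$. A vector with $P_k\mu\in B$ and $\mu_k<0$ has all coordinates negative, so it is outside $U_1$. The second integrand in (A.11) is therefore nonnegative almost everywhere and positive on $E$. This is again a contradiction, so $\pi_1=0$.

*Step 3: The measure $\pi_0$ vanishes.* Now (A.10) says that

$$\int\frac{s_k\{x_k\langle x,y\rangle+\langle x,y\rangle^2/2\}}{W_0(x)}\,d\pi_0=0$$

for all small $y\in H_k$. The linear and quadratic parts vanish separately.

Let $\Sigma_N$ be the integral of $xx^t/W_0(x)$ over the part of $\pi_0$ with label $N$. Since $\mathbb R^d$ is the orthogonal sum of $H_k$ and the span of $v_k$, we obtain

$$\sum_Ns_k(N)\Sigma_N=c_kv_kv_k^t,\qquad c_k=\int\frac{x_k^2}{W_0(x)}\,d\pi_0.$$

Reading row $k$ gives $(\sum_N\Sigma_N)_{kl}=c_k\Omega_{kl}$. This matrix is symmetric and $\Omega_{kl}>0$, so all the $c_k$ are equal. If $\pi_0\ne0$, their common value is positive, and dividing by it yields an $r$-certificate. Therefore $\pi_0=0$.

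So $\pi$ is concentrated at $t=\infty$, where $G_F/W=1$. This contradicts (A.10) and proves the claim.

*Step 4: Moving the points.* For the $L$ just found, $G_{F+L}$ is at least a positive multiple of $\|\mu\|^2$. Each $F_k+L_k$ is a finite sum of terms $a\cosh\langle\mu,z\rangle$ with $z_k=1$, and the weights sum to zero. Call the points $v_k\pm y_{k,i}$ *outer*; they have weight $1/2$. All other points lie within $\delta$ of $v_k$.

Multiply each point by $1-\tau$ if its weight is positive and by $1+\tau$ if its weight is negative, where $0<\tau\le\delta/2$. Properties 1 and 2 now hold.

An index attaining $\|\mu\|_\infty$ is not in $N$. By (A.8), one of its outer points contributes at least $\frac14\exp\{(1-\tau)(\|\mu\|_\infty+4\delta\|\mu\|)\}$ to $G$. A negative contribution comes either from a point that is not outer or from an outer point with $k\in N$. In both cases its size is at most a constant times $\exp\{(1+\tau)(\|\mu\|_\infty+\delta\|\mu\|)\}$.

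The first exponent exceeds the second by at least $3\delta\|\mu\|/2$. Hence $G>0$ outside a ball whose radius does not depend on $\tau$. Inside that ball, moving the points changes $G$ by $O(\tau\|\mu\|^2)$. Property 3 follows for small $\tau$. ∎

*Part (a).* Take $L$ from the lemma. If $2r\ge d$, subtract $\cosh\langle\mu,(2,\ldots,2)^t\rangle$ from every $L_k$. This adds the nonnegative quantity $(2|N|-d)\cosh\langle\mu,(2,\ldots,2)^t\rangle$ to $G_L$, and it makes $G_L(0,\{1,\ldots,d\})$ positive.

Split each weight equally between $z_{k,i}$ and $-z_{k,i}$. Convolve with a smooth even probability density of sufficiently small support, the same for all $k$. We obtain smooth functions $m_k$ whose positive parts have compact support in $\{|z_k|<1\}$ and whose negative parts have compact support in $\{|z_k|>1\}$. They satisfy

$$\int e^{\langle\mu,z\rangle}m_k(z)\,dz=\chi(\mu)L_k(\mu),\tag{A.12}$$

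where $\chi>0$ does not depend on $k$.

Let $\phi_\Omega$ be the $\mathrm N(0,\Omega)$ density. For small $\epsilon>0$, the function

$$\psi_k(z)=\mathbb I\{|z_k|\ge C\}+\epsilon\,m_k(z/C)/\phi_\Omega(z)$$

takes values in $[0,1]$. The gain of this randomized rule is $\epsilon C^de^{-\|\mu\|^2/2}\chi(C\mu)G_L(C\mu,N(\mu))$, which has the required signs.

We remove the randomization by the conditional interval argument of Matthes and Truax (1967). Given $P_kZ=y$, put $A(t)=1-\psi_k(y+tv_k)$. Choose $b^-<b^+$ so that

$$\int_{b^-}^{b^+}t^i\phi(t)\,dt=\int t^iA(t)\phi(t)\,dt,\qquad i=0,1.\tag{A.13}$$

The map from $(b^-,b^+)$ to the two left sides has Jacobian $\phi(b^-)\phi(b^+)(b^--b^+)\ne0$. It is injective, because sliding an interval of fixed probability to the right increases its first moment. So for small $\epsilon$ there is a unique solution, smooth in $(y,C,\epsilon)$. It equals $(-C,C)$ when $\epsilon=0$ or when $\|y\|/C$ is large.

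Let $\ell$ be the line agreeing with $e^{\mu_kt}$ at $b^\pm$. By convexity,

$$\{\mathbb I(b^-<t<b^+)-A(t)\}\{e^{\mu_kt}-\ell(t)\}\le0.$$

Integrate against $\phi$ and use (A.13). The test with acceptance interval $(b^-,b^+)$ has the same conditional size as $\psi_k$ and at least the same conditional power. Its gain is therefore no smaller, and it is unchanged at $\mu=0$.

Finally, let $\epsilon$ depend on $C$. On any compact range of $C$, sufficiently small $\epsilon(C)$ and $|\epsilon'(C)|$ ensure that, for all $y$,

$$|b^\pm\mp C|\le C/2,\qquad\pm\,db^\pm/dC\ge1/2.$$

A positive smooth $\epsilon(C)$ meeting these requirements throughout $(0,\infty)$ is obtained by summing a locally finite partition of unity with sufficiently small positive coefficients. Then $b^+(y,\cdot)$ and $-b^-(y,\cdot)$ are increasing bijections of $(0,\infty)$.

Set $Z_k^*=\pm C$ when $Z_k=b^\pm(P_kZ,C)$, and $Z_k^*=0$ when $Z_k=0$. For every $C$, the interval test selects exactly when $|Z_k^*|\ge C$.

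*Part (b).* This is a second-order version of the local argument of Cohen and Sackrowitz (2005). Row $k$ of (3) shows that $\sum_N\Sigma_N=\Omega$. Summing (3) over $k$ gives

$$\Omega^2=\sum_N(d-2|N|)\Sigma_N\preceq(d-2r)\Omega,\qquad\text{so }\ \lambda\le d-2r.\tag{A.14}$$

In particular, $2r<d$.

Fix the parameters of the other genes, and let $\psi$ be a rule that is no worse than the *Z*-test on $U_r$. Put $h_k=\psi_k-\varphi_k$ and $L_k(\mu)=\mathbb E_0(h_ke^{\langle\mu,Z\rangle})$. By continuity, $G_L(\mu,N)\ge0$ for all $\mu\in H_N$ and $|N|\ge r$.

Apply this at $\mu=0$ to a set $N$ of size $r$ and to its complement. We obtain $\sum_ks_k(N)L_k(0)=0$ for every set of size $r$. Exchanging one element of $N$ shows that the $L_k(0)$ are equal, and $d\ne2r$ then forces $L_k(0)=0$.

Expanding $G_L(t\mu,N)+G_L(-t\mu,N)$ at $t=0$ now gives

$$\sum_ks_k(N)\,\mathbb E_0\{h_k\langle\mu,Z\rangle^2\}\ge0,\qquad\mu\in H_N.$$

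Write each $\Sigma_N$ as a sum of matrices $\mu\mu^t$ with $\mu\in H_N$, and add the corresponding inequalities. By (3) and $\mathbb E_0(h_k)=0$,

$$\sum_k\mathbb E_0\{h_k(Z_k^2-C^2)\}\ge0.$$

Every integrand is nonpositive, so every $h_k$ vanishes almost surely.

*Part (c).* Put

$$T=\|Z\|^2+\nu S^2,\qquad V=\frac{\sqrt\nu\,Z}{C\sqrt T}=\frac{\widehat Z}{C(1+\|\widehat Z\|^2/\nu)^{1/2}}.$$

The *Z*-test accepts in group $k$ exactly when $V_k^2<1-C^2\|V\|^2/\nu$. Under $\mu=0$, the vector $V$ is independent of $T$ and has a positive continuous density $f_0$ on the open ball of radius $\sqrt\nu/C$.

For $C^2/\nu$ small enough, that ball contains the support of every $m_k$. The positive part of $m_k$ then lies in the acceptance region and its negative part in the rejection region. Thus $\psi_k=\varphi_k+\epsilon m_k(V)/f_0(V)$ is a valid test for small $\epsilon$.

With $R=C\sqrt{T/\nu}$ we have $Z=RV$. By (A.12), the gain is

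$$\epsilon e^{-\|\mu\|^2/2}\,\mathbb E_0\{\chi(R\mu)G_L(R\mu,N(\mu))\},$$

which has the required signs. ∎

### Proof of Corollary 2

The first assertion follows from (A.14). For the converse, let $\rho=n_1/(n_1+n_g)$, so that $\lambda=1+(d-1)\rho$. Put

$$r_0=(d-\lambda)/2=(d-1)(1-\rho)/2.$$

It suffices to construct a certificate for $r=\lfloor r_0\rfloor\ge1$.

Write $t=r_0-r$ and $b=d-r=\lambda+r_0+t$. Let $J$ equal $b-1$ with probability $t$ and $b$ otherwise, and put $a=\lambda\mathbb E(1/J)$. Since $b-1\ge\lambda$,

$$ba=\lambda\{1+t/(b-1)\}\le\lambda+t.$$

Jensen's inequality gives $a\ge\lambda/(d-r_0)$. Together these yield $r_0/b\le1-a\le r_0/(d-r_0)$. Consequently,

$$2\le\frac{2r_0(d-r_0)}{d-1}\le\frac{r_0(1-\rho)}{1-a}\le b.$$

We can therefore choose a random integer $J'\in[2,b]$ with mean $r_0(1-\rho)/(1-a)$.

Let $B$ and $B'$ be uniformly chosen subsets of $\{1,\ldots,d\}$ of sizes $J$ and $J'$. Write $\mathbf 1_B$ for the indicator vector of $B$, and define

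$$A=\frac{\lambda d}{J^2}\mathbf 1_B\mathbf 1_B^t,\qquad A'=\frac{(1-a)d}{J'-1}\left\{\operatorname{diag}(\mathbf 1_{B'})-\frac{\mathbf 1_{B'}\mathbf 1_{B'}^t}{J'}\right\}.$$

Set $\Sigma_N=\mathbb E[A\,\mathbb I\{B=N^c\}+A'\,\mathbb I\{B'=N^c\}]$. These matrices are positive semidefinite, have the required zero rows, and vanish unless $|N|\ge r$.

Their sum is permutation invariant, with diagonal entries $a+(1-a)=1$ and row sums $\lambda$. It therefore equals $\Omega$. Hence $T_k=\sum_Ns_k(N)\Sigma_N$ agrees with $v_kv_k^t$ in row and column $k$.

The remaining block of $T_k$ has constant diagonal and constant off-diagonal entries, so it suffices to match the trace and the sum of all entries. Each equals $1/d$ times the corresponding quantity for $\sum_N(d-2|N|)\Sigma_N$. This gives

$$\operatorname{tr}(T_k)=(2\lambda-da)+\{2r_0(1-\rho)-d(1-a)\}=1+(d-1)\rho^2,$$

$$\mathbf 1^tT_k\mathbf 1=\lambda\{2\mathbb E(J)-d\}=\lambda^2.$$

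These are the values for $v_kv_k^t$, so (3) holds. The last assertion follows from Theorem 3. ∎
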